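# Critical behaviour at the dynamical phase transition of the stationary Kardar-Parisi-Zhang equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the KPZ equation started from a two-sided Brownian motion without drift. We determine the density of the height at the origin at short time $t$, up to a factor $1+o(1)$, at every fixed height $H\neq0$. This gives an explicit subleading rate function on both sides of the dynamical phase transition at $H_*\approx1.853$, and answers, at zero drift, a question of Krajenbrink, Le Doussal and Prolhac. The prefactor of the density diverges as $|H-H_*|^{-1/2}$, with amplitude ratio $\sqrt2$. In a window of width $t^{1/4}$ around $H_*$ the usual form of the short time expansion fails: the prefactor is of order $t^{-3/8}$ instead of $t^{-1/4}$, with a non-Gaussian scaling function that we compute. In the ensemble biased by an integer power of the partition function, we also find the law of the order parameter. In the critical window it is of size $t^{1/8}$ and has a quartic Landau density, and above the transition it concentrates on two opposite values. The proofs combine an exact finite time formula for the moments, a variational treatment of the Fredholm determinant, and Ehrhard's inequality.

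## I. Introduction and main results

### A. Overview

At short time, the height in the Kardar-Parisi-Zhang (KPZ) equation [1] has a large deviation regime. It is expected to take the form
$$P(H,t)=t^{-1/4}\exp\Big(-\frac{\Phi(H)}{\sqrt t}+\Phi_0(H)+\dots\Big).\tag{1}$$
The rate function $\Phi$ has been studied by weak noise theory [2] and from exact solutions [3]. For the droplet initial condition it was established rigorously in [4,5].

The stationary initial condition has a richer behaviour. Janas, Kamenev and Meerson [6] found that the most likely history of the interface loses its mirror symmetry above a critical height. Krajenbrink and Le Doussal [7] obtained $\Phi$ by analytic continuation from the exact solution, with a jump of $\Phi''$ at $H_*\approx1.853$. Smith, Kamenev and Meerson [8] built a Landau theory whose order parameter is the height difference between the two ends of the interface. The asymmetric histories were computed in [9]. These works use methods of theoretical physics and concern the leading exponential order.

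Krajenbrink, Le Doussal and Prolhac [10] began the systematic study of the corrections. For Brownian initial data they derived $\Phi_0$ on the first branch of the parametric solution, which at zero drift is $H<0$. They left open its extension to larger heights, and asked how the transition shows up in $\Phi_0$.

We solve this problem at zero drift. Analytic continuation is not enough for this purpose. It does not say which branch contributes, and (1) turns out to be false at the transition. We derive instead an exact formula for the moments which involves the Fredholm determinant only at real arguments. The transition then appears as the merging of two saddle points in an explicit integral.

The critical laws we find are of the mean field type known from the Curie-Weiss model [11], and predicted for symmetry breaking in diffusive lattice gases in [12]. Sharp asymptotics have been proved in other settings, such as the droplet lower tail [13] and the parabolic Anderson model with a non-degenerate minimizer [14]. These results do not cover the transition studied here.

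### B. The model: KPZ equation with Brownian initial condition

We use the units of [10]. The height is $h=\log Z$, where
$$\partial_tZ=\partial_x^2Z+\sqrt2\,\xi Z,\qquad h(x,0)=B(x)-w|x|.\tag{2}$$
Here $\xi$ is a space-time white noise, the product is in the Itô sense, and $B$ is an independent two-sided standard Brownian motion. We set
$$H(t)=h(0,t)+\frac t{12},\qquad \epsilon=\sqrt t .$$
Theorems 1–3 concern the stationary case $w=0$. A drift $w>0$ is used in the proofs. We denote by $P(H,t)$ the right-continuous density of $H(t)$, which exists by Lemma 9.

We write $Z(0,t)=\int\mathcal Z(x)e^{h(x,0)}dx$, with $\mathcal Z$ the fundamental solution, and $p_t$ for the heat kernel. For bounded $t$, the chaos expansion gives the standard bounds
$$\|\mathcal Z(x)\|_{L^p}\le C_p\,p_t(x),\qquad \|\mathcal Z(x)-p_t(x)\|_{L^2}\le C\sqrt\epsilon\,p_t(x).\tag{3}$$

### C. Aim and main results

#### 1. The height distribution away from the transition

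The results are parametric. For $s\in\mathbb R$ define
$$\phi(r)=\int_{\mathbb R}\frac{dk}{2\pi}\,e^{ikr}\log\Big(1+\frac{e^{s-k^2}}{k^2}\Big),\qquad N(s)=\phi(0),\qquad \Psi(s)=\int_{-\infty}^sN,$$
$$\Psi_0(s)=\frac12\int_0^\infty\frac{(1-r\phi(r))^2-e^{-2r}}{r}\,dr,\qquad q(\kappa)=\exp\int_0^\infty e^{-\kappa r}\phi(r)\,dr.\tag{4}$$
The dependence of $\phi$ and $q$ on $s$ is implicit. For $s<-1$, the equation $\kappa^2e^{-\kappa^2}=e^s$ has two positive roots $\kappa_-<1<\kappa_+$. There are three branches.

| Branch | Parameter | $(\kappa_1,\kappa_2)$ | Heights |
|---|---|---|---|
| I | $s\in\mathbb R$ | $(0,0)$ | $H<0$ |
| II | $s<-1$ | $(\kappa_-,\kappa_-)$ | $0<H<H_*$ |
| III | $s<-1$ | $(\kappa_-,\kappa_+)$ | $H>H_*$ |

On each branch put
$$\mu=\kappa_1+\kappa_2-N,\qquad H=2\log|\mu|-s,\qquad \Phi=\Psi-2N+\tfrac23(\kappa_1^3+\kappa_2^3),\tag{5}$$
and write $\mu'=d\mu/ds$. The critical constants are
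$$\mu_*=2-N(-1),\qquad H_*=1+2\log\mu_*,\qquad \beta=\tfrac16+N'(-1).\tag{6}$$
Appendix A shows that each branch covers its range of heights exactly once, and that $d\Phi/dH=\mu$. Finally, let $W=1$ on branch I, and
$$W=\frac{d\;q(\kappa_1)q(\kappa_2)}{2(\kappa_1+\kappa_2)}\sqrt{\frac{\kappa_1\kappa_2}{|1-\kappa_1^2|\,|1-\kappa_2^2|}},\tag{7}$$
with $d=1$ on branch II and $d=2$ on branch III.

**Theorem 1.** *Let $w=0$. As $t\to0$, locally uniformly in $H\in\mathbb R\setminus\{0,H_*\}$,*
$$P(H,t)=t^{-1/4}\exp\Big(-\frac{\Phi(H)}{\sqrt t}+\Phi_0(H)+o(1)\Big),\qquad e^{\Phi_0}=\frac{|\mu|^{3/2}\,W\,e^{\Psi_0}}{\sqrt{4\pi|\mu-2\mu'|}}.\tag{8}$$
*The tail probability, $\mathbb P(H(t)>H)$ for $H>0$ or $\mathbb P(H(t)<H)$ for $H<0$, is asymptotic to $\sqrt t\,P(H,t)/|\mu|$.*

The leading term confirms the prediction of [7]. The new term carries the signature of the transition (Appendix A):
$$\Phi_0(H)=-\tfrac12\log|H-H_*|+c_\pm+o(1)\quad\text{as }H\to H_*^\pm,\qquad c_+-c_-=\tfrac12\log2.\tag{9}$$

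#### 2. The critical window

Let $A_*$ be the value of $e^{\Psi_0}q(1)^2$ at $s=-1$.

**Theorem 2.** *Let $w=0$. As $t\to0$, locally uniformly in $x\in\mathbb R$,*
$$P(H_*+t^{1/4}x,t)\sim\frac{\mu_*^{3/2}A_*}{8\sqrt2\,\pi\,t^{3/8}}\,\exp\Big(-\frac{\Phi(H_*)}{\sqrt t}-\frac{\mu_*x}{t^{1/4}}\Big)\int_{\mathbb R}e^{-\frac{\mu_*}4(x-m^2)^2-\frac\beta2m^4}\,dm.\tag{10}$$

In particular, no finite value of $\Phi_0(H_*)$ makes (1) true.

#### 3. The order parameter

The variable $m$ in (10) has a direct meaning. For an integer $n\ge1$, let $\mathbb P_n$ be the law of $(\xi,B,Y_1,\dots,Y_n)$ proportional to
$$\prod_{j=1}^n\mathcal Z(Y_j)e^{h(Y_j,0)}\,dY_j\;d\mathbb P .$$
The noise is biased by $e^{nH(t)}$, and the $Y_j$ are the starting points of $n$ polymers. Put $\Delta=Y_1+\dots+Y_n$.

Given the $Y_j$, the Cameron-Martin formula shows that $B$ is a Brownian motion plus a piecewise linear function. The values of this function at $+\infty$ and $-\infty$ differ by $\Delta$. Thus $\Delta$ is the height step induced by the bias, which is the kind of order parameter used in [8].

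**Theorem 3.** *Let $w=0$ and $t\to0$. Under $\mathbb P_n$ the following hold.*

*(a) If $n\sqrt t=\mu_*+(\theta+o(1))t^{1/4}$ with $\theta\in\mathbb R$, then $\Delta/(2\sqrt2\,t^{1/8})$ converges in law to the density proportional to $\exp(\theta m^2-\frac\beta2m^4)$.*

*(b) If $n\sqrt t\to\mu>\mu_*$, then $\Delta$ converges in law to $\pm(\kappa_+^2-\kappa_-^2)$, each sign having probability $\frac12$. Here $s$ is the parameter of $\mu$ on branch III.*

### D. Known exact solution

We need one exact result. Define
$$k_w(X)=\int_{\mathbb R}e^{-2w\chi-e^{-\chi}-Xe^\chi}d\chi=2X^wK_{2w}(2\sqrt X),\qquad \Xi(y)=\mathbb E\,k_w(e^{y+H(t)}),$$
where $K_{2w}$ is the Bessel function. Let $\mathsf P$ be the projection of $L^2(\mathbb R)$ onto $L^2(\mathbb R_+)$. For the initial condition $B(x)-w|x|+\eta x$ with $|\eta|<w$, one has
$$\Xi(y)=\Gamma(2w)\det(1-\mathsf PK_y\mathsf P),\qquad K_y(x,x')=\int_{\mathbb R}\frac{A_\eta(x+v)A_{-\eta}(x'+v)}{1+e^{-y-v}}\,dv,\tag{11}$$
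$$A_\eta(x)=\int_{\operatorname{Re}z=c}\frac{dz}{2\pi i}\,e^{tz^3/3-zx}\,\frac{\Gamma(w+\eta-z)}{\Gamma(w-\eta+z)},\qquad 0<c<w-|\eta| .$$
This was found by Imamura and Sasamoto [15] and proved by Borodin, Corwin, Ferrari and Vető [16].

Until Section VI we take $\eta=0$, and write $A=A_0$ and $\Theta(z)=e^{tz^3/3}\Gamma(w-z)/\Gamma(w+z)$. Since $|\Theta|=1$ on the imaginary axis, the operator $\mathsf A$ with kernel $A(x+v)$ is a unitary involution. We set
$$G=\mathsf A\,e^{y+v}\mathsf A,\qquad T=1-K_y=(1+G)^{-1},\qquad R=(\mathsf PT\mathsf P)^{-1}\ \text{on }L^2(\mathbb R_+).$$
Brackets $\langle f,g\rangle=\int fg$ are bilinear, and $\mathbb N$ contains $0$.

## II. An exact representation of the moments

In this section $t>0$ and $w>0$ are fixed. For $x>0$ let
$$\alpha(z)=\frac{e^{tz^3/3+zy}}{\Gamma(1+z+w)\Gamma(1+z-w)},\qquad f_z(x)=(z+w)e^{-zx}.$$
Define two vectors of $L^2(\mathbb R_+)$, depending on $y$, by
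$$\mathsf b=-\int\frac{dz}{2\pi i}\,\pi\cot\pi(z-w)\,\alpha(z)f_z,\qquad \mathsf c=\int\frac{dz}{2\pi i}\,\alpha(z)f_z,\tag{12}$$
along a vertical line $0<\operatorname{Re}z<w$. The normalized moments are
$$M(n)=\frac{\mathbb E\,e^{nH(t)}}{\Gamma(1+n)\Gamma(1+n-2w)} .$$
This is an entire function of $n$, by (3) and Lemma 9.

**Proposition 4.** *For all $t,w>0$ and $n\in\mathbb C$,*
$$M(n)=\int_{\mathbb R}e^{-ny}D(y)\,dy,\qquad D=2\,\Xi\,\langle\mathsf b,R\mathsf c\rangle.\tag{13}$$
*Moreover, for $n_1\in2w+\frac12+\mathbb N$ and real $y$,*
$$\Xi\,\big(\langle\mathsf b,R\mathsf b\rangle-\pi^2\langle\mathsf c,R\mathsf c\rangle\big)=\sum_{n\in2w+\mathbb N,\ n<n_1}M(n)e^{ny}+\rho(y),\tag{14}$$
*where $\|e^{-n_1y}\rho\|_{L^2(\mathbb R)}\le\pi\|e^{-n_1y}D\|_{L^2(\mathbb R)}$.*

The proof uses the fact that a shift of $y$ by $2\pi i$ changes $K_y$ by an operator of rank one. The same mechanism underlies the droplet density formula of [17].

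*Proof. Continuation in $y$.* For every small $c>0$ we have $|A(x)|\le C_ce^{-c\operatorname{Re}x}$ in horizontal strips. Write
$$K_y(x,x')=\int_{\mathbb R}\frac{A(x+v-y)A(x'+v-y)}{1+e^{-v}}\,dv .$$
Then $\mathsf PK_y\mathsf P$ is entire in trace norm, with norm at most $C_ce^{2c\operatorname{Re}y}$ in horizontal strips. So $\Xi$ is entire, and $|\Xi|\le C\exp(C_ce^{2c\operatorname{Re}y})$ in such strips.

The operator $\mathsf PT\mathsf P$ at $y=0$ is injective and differs from the identity by a compact operator, so it is invertible. For $|\operatorname{Im}y|<\pi$,
$$\operatorname{Re}\frac{e^{i\operatorname{Im}y/2}}{1+e^{y+v}}\ge\frac{\cos(\operatorname{Im}y/2)}{(1+e^{\operatorname{Re}y})(1+e^{v})}.$$
Hence $\|R\|\le C(1+e^{\operatorname{Re}y})$ in closed substrips of $|\operatorname{Im}y|<\pi$.

*The rank one identity.* Moving the $v$ contour across the pole at $\mp i\pi$ gives
$$K_{y\pm2\pi i}=K_y\pm2\pi i\,A(\cdot-y\mp i\pi)\otimes A(\cdot-y\mp i\pi).$$
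By the reflection formula for $\Gamma(w-z)$, we have $A(\cdot-y\mp i\pi)=e^{\pm i\pi w}(\mathsf b\mp i\pi\mathsf c)$. Therefore, for $|\operatorname{Im}y|<\pi$,
$$\Xi(y\pm2\pi i)-\Xi(y)=\mp2\pi i\,e^{\pm2\pi iw}F_\pm(y),\qquad F_\pm=\Xi\,\langle\mathsf b\mp i\pi\mathsf c,R(\mathsf b\mp i\pi\mathsf c)\rangle.\tag{15}$$

*Decay.* For $\operatorname{Re}n<0$, Fubini's theorem gives
$$\int e^{-ny}\,\Xi(y)\,dy=\Gamma(-n)\Gamma(2w-n)\,\mathbb Ee^{nH(t)}=\frac{\pi^2M(n)}{\sin\pi n\,\sin\pi(n-2w)}.\tag{16}$$
Up to powers, the two Gamma functions decay as $e^{-\pi|\operatorname{Im}n|}$. Inverting (16), we see that $\Xi$ decays faster than any exponential as $\operatorname{Re}y\to+\infty$, in closed substrips of $|\operatorname{Im}y|<\pi$. By (15) the same holds for $\pi<|\operatorname{Im}y|<3\pi$. The Phragmén-Lindelöf theorem, with $c$ small in the a priori bound, fills the gaps around $\operatorname{Im}y=\pm\pi$.

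We may thus shift the contour in (16) by $\pm2\pi i$. With (15) this gives
$$\int e^{-ny}F_\pm(y)\,dy=-\pi\big(\cot\pi(n-2w)\pm i\big)M(n),\qquad \operatorname{Re}n<0.\tag{17}$$

*Conclusion.* The difference of the two identities (17) is (13) for $\operatorname{Re}n<0$. The contour defining $\mathsf c$ can be moved arbitrarily far to the right. So $D$ decays faster than any exponential at both ends of a strip around the real axis. Thus (13) holds for all $n$, and $M$ decays exponentially in vertical strips.

Now invert the half-sum of the identities (17), and move the contour to $\operatorname{Re}n=n_1$. The poles of the cotangent give the sum in (14), since $M(2w+j)=0$ for negative integers $j$. On the new line $|\cot|\le1$, and Plancherel's identity bounds $\rho$. ∎

## III. Short time expansion of the determinant and of the resolvent

From now on $w=w(\epsilon)$ is an arbitrary function with $0<w\le\epsilon$. All estimates are uniform in this choice, which will allow us to reach $w=0$. We use the variables
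$$y=s-\log t,\qquad \lambda=e^{s/2},\qquad x=\epsilon u .$$

### A. A variational principle

As $w\to0$ the symbol of $G$ becomes singular at zero frequency. Writing test functions as derivatives removes this singularity.

Let $U(u)$ be in $H^1$ on each half-line, with $e^{-\epsilon u}U\in L^2$. Define
$$\mathcal G(u,u')=\frac1{\sqrt{4\pi}}\exp\Big(\frac{\epsilon^2}{12}-\frac{\epsilon(u+u')}2-\frac{(u-u')^2}4\Big),$$
$$\mathcal E(U)=\int_{u\ne0}|U'-\epsilon wU|^2+\lambda^2\langle\bar U,\mathcal GU\rangle,$$
$$\operatorname{res}(U)=\int_{-\infty}^0\Big|U'-\epsilon wU-\lambda^2\int_{-\infty}^ue^{-\epsilon w(u-u')}\,\mathcal GU(u')\,du'\Big|^2du .$$

**Lemma 5.** *Let $y$ be real. The interval $[\mathcal E(U)-\operatorname{res}(U),\,\mathcal E(U)]$ contains*

*(a) the number $\epsilon\langle\bar f,Rf\rangle$, if $U$ is continuous at $0$ and $f(x)=(w-\partial_x)U(x/\epsilon)$ for $x>0$;*

*(b) the number $-\epsilon\,\partial_y\log\Xi$, if $U=0$ on $\mathbb R_+$ and $U(0^-)=1$.*

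*Moreover, $\log\Xi$ is concave in $y$.*

*Proof.* The operator $\Pi=T^{1/2}\mathsf PR\mathsf PT^{1/2}$ is the orthogonal projection onto the range of $T^{1/2}\mathsf P$. For $F$ in the domain of $G$, put $\varphi=(1+G)F$. Then
$$0\le\langle\bar F,(1+G)F\rangle-\langle\mathsf P\bar F,R\mathsf PF\rangle=\|(1-\Pi)T^{1/2}(1-\mathsf P)\varphi\|^2\le\|(1-\mathsf P)\varphi\|^2.\tag{18}$$

Take $F=(w-\partial_x)U$ in the sense of distributions, and let $\tilde U(z)=\int e^{-zx}U\,dx$. Then
$$\mathsf AF(v)=\int\frac{dz}{2\pi i}\,e^{-zv}(w-z)\Theta(z)\tilde U(z).$$
The factor $w-z$ cancels the first pole of $\Theta$. The contour can therefore be moved to $\operatorname{Re}z=1$, which shows that $e^v\mathsf AF\in L^2$.

On the line $z=\frac12+ik$ we have $|(w-z)\Theta(z)|^2=e^{t/12-tk^2}$. Plancherel's identity gives
$$\langle\bar F,GF\rangle=e^{y+t/12}\langle\bar U,e^{-x/2}e^{t\partial_x^2}e^{-x/2}U\rangle .$$
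By polarization, $GF$ is the unique $L^2$ solution of
$$(w+\partial_x)GF=e^{y+t/12}e^{-x/2}e^{t\partial_x^2}e^{-x/2}U.$$
After the change of variable $x=\epsilon u$, (18) becomes (a).

For (b), note that changing $y$ translates the kernel. The usual formula for the derivative of a determinant with respect to an endpoint gives
$$-\partial_y\log\Xi=K_y(0,0)+\langle\mathsf P\bar J,R\mathsf PJ\rangle,\qquad J=K_y(\cdot,0).$$
Now $F=\delta_0+F_0$ with $F_0\in L^2(\mathbb R_-)$. Applying $\mathsf A$ and completing the square at each $v$, we get
$$\|F_0\|^2+\langle\bar F,GF\rangle=K_y(0,0)+\langle\overline{F_0+J},(1+G)(F_0+J)\rangle,\tag{19}$$
and also $(1+G)(F_0+J)=F_0+GF$. Applying (18) to $F_0+J$ proves (b).

The first inequality in (18) extends to the form domain of $G$. It is an equality for $F_0+J=T\mathsf PR\mathsf PJ$. So $-\partial_y\log\Xi$ is the minimum over $F_0$ of the left side of (19), and this minimum increases with $y$. ∎

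### B. Wiener-Hopf trial functions

At $\epsilon=0$ the form $\mathcal E$ corresponds to the operator $\mathcal L=-\partial^2+\lambda^2e^{\partial^2}$, with symbol $L(k)=k^2+\lambda^2e^{-k^2}$. Wiener-Hopf operators play a similar role for the Airy kernel in [18]. In this subsection $\lambda\le\lambda_0$, and constants depend only on $\lambda_0$.

The function $\ell(z)=zq(z)$ is the outer function of the right half-plane with $|\ell(ik)|^2=L(k)$. It satisfies $\ell(z)=z+N+o(1)$ as $z\to+\infty$. It continues to $\operatorname{Re}z\ge-\delta$, with $\delta=c\lambda$ and $c$ small, through
$$\ell(z)\ell(-z)=\lambda^2e^{z^2}-z^2 .$$
We have $L(k)\asymp k^2+\lambda^2$. The Poisson formula and the relation above then give $|\ell(z)|\asymp|z|+\lambda$ in $\operatorname{Re}z\ge-\delta$. Also,
$$\frac{\ell'(z)}{\ell(z)}=\int_0^\infty e^{-zr}(1-r\phi(r))\,dr.\tag{20}$$
For $r>0$ the function $1-r\phi(r)$ is a Fourier transform of $L'/L$, so it decays exponentially.

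For $\kappa>0$, define $V$ and $U_\kappa$ by
$$\int e^{zu}V(u)\,du=\frac1{\ell(z)},\qquad \int e^{zu}U_\kappa(u)\,du=\frac{\ell(\kappa)}{\ell(z)(\kappa-z)},\qquad z\in i\mathbb R .$$
The Paley-Wiener theorem gives the following facts.

- $V$ vanishes on $\mathbb R_+$, and $\|e^{-\delta u}V\|^2\le C/\lambda$.
- $U_\kappa\in H^1(\mathbb R)$ equals $e^{-\kappa u}$ on $\mathbb R_+$, and $e^{-\delta u}U_\kappa\in L^2$.
- $\mathcal LV=\mathcal LU_\kappa=0$ on $u<0$, since their transforms are analytic in the left half-plane.

The expansion of $1/\ell$ at infinity gives $V(0^-)=1$ and $V'(0^-)=N$. Integration by parts and Plancherel's identity then yield
$$\int_{-\infty}^0V'^2+\lambda^2\langle V,e^{\partial^2}V\rangle=N,\qquad \langle U_{\kappa_1},\mathcal LU_{\kappa_2}\rangle=\frac{\ell(\kappa_1)\ell(\kappa_2)}{\kappa_1+\kappa_2}.\tag{21}$$
The Fourier transform of $\partial_s\phi$ is $\lambda^2e^{-k^2}/L$. So by (20),
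$$\lambda^2\langle uV,e^{\partial^2}V\rangle=-\int\frac{dk}{2\pi}\,\frac{\lambda^2e^{-k^2}}{L(k)}\,\frac{\ell'(ik)}{\ell(ik)}=-\int_0^\infty(1-r\phi)\,\partial_s\phi\,dr=\Psi_0'(s).\tag{22}$$

We also need the behaviour for small $\lambda$. Write $\phi=(1-e^{-\lambda r})/r+\phi_1$ for $r>0$. The Fourier transform of $\phi_1$ is $\log[L(k)/(k^2+\lambda^2)]$. It is $O(\lambda^2)$ in $L^1$ and $O(\lambda^{3/2})$ in $H^1$. Inserting this in (4) gives
$$N=\lambda+O(\lambda^2),\qquad \Psi=2\lambda+O(\lambda^2),\qquad \Psi_0=-\tfrac12\log\lambda+o(1).\tag{23}$$

### C. The expansion

**Proposition 6.** *Locally uniformly in $s\in\mathbb R$ and $\kappa_1,\kappa_2>0$,*
$$\Xi=\sqrt{\pi\epsilon}\,e^{-\Psi/\epsilon+\Psi_0+o(1)},\qquad \partial_s\log\Xi=-\frac N\epsilon+O(1),\tag{24}$$
$$\epsilon\,\langle f_{\kappa_1/\epsilon},Rf_{\kappa_2/\epsilon}\rangle\to\frac{\kappa_1\kappa_2\,q(\kappa_1)q(\kappa_2)}{\kappa_1+\kappa_2}.\tag{25}$$

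*Proof.* Apply Lemma 5(a) to linear combinations of $U_{\kappa_1}$ and $U_{\kappa_2}$. The residual tends to zero, because $\mathcal LU_\kappa=0$ on $\mathbb R_-$ and $U_\kappa$ decays exponentially. Then (21) and polarization give (25).

Next apply Lemma 5(b) to $V$, for $\epsilon^{3/4}\le\lambda\le\lambda_0$. We expand the factor $e^{\epsilon^2/12-\epsilon(u+u')/2}$ in $\mathcal G$. Since $\epsilon\ll\delta$, the weighted bound on $V$ shows that each power of $u$ costs a factor $C/\lambda$. By (21) and (22),
$$\mathcal E(V)=N-\epsilon\Psi_0'+O(\epsilon^2/\lambda).$$

To bound the residual, substitute $V'=\lambda^2\int_{-\infty}^ue^{\partial^2}V$. With the weight $e^{-\delta u/2}$, the norm of $\lambda^2(\mathcal G-e^{\partial^2})V$ on $\mathbb R_-$ is $O(\epsilon\lambda^{1/2})$. Integration from $-\infty$ costs a factor $C/\lambda$. The terms containing $w$ are smaller. Thus $\operatorname{res}(V)=O(\epsilon^2/\lambda)$, and
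$$\partial_s\log\Xi=-\frac N\epsilon+\Psi_0'+O\Big(\frac\epsilon\lambda\Big).\tag{26}$$
The error term integrates to $O(\epsilon^{1/4})$ over this range of $s$.

It remains to check (24) at $\lambda=\epsilon^{3/4}$, where $e^y=\epsilon^{-1/2}$. Let $\psi(h)=k_w(e^{y+h})/k_w(e^y)$. The large argument asymptotics of the Bessel function give
$$k_w(e^y)\sim\sqrt{\pi\epsilon/\lambda}\;e^{-2\lambda/\epsilon},\qquad |\psi'(h)|\le C\epsilon^{-1/4}e^{C\epsilon^{-1/4}\max(-h,0)}.\tag{27}$$
By Lemma 9, $H(t)$ is of size $\sqrt\epsilon$ and has a Gaussian lower tail on that scale. Hence $\mathbb E\psi(H(t))\to1$, that is, $\Xi\sim k_w(e^y)$. By (23) this agrees with (24). ∎

## IV. Moments of order $t^{-1/2}$

Let $\mathcal M(\mu)=\mathbb E\,e^{\mu H(t)/\epsilon}$. Each $\mu\notin\{0,\mu_*\}$ corresponds to exactly one point of one branch (Appendix A).

**Proposition 7.** *For $0\le w\le\epsilon$, locally uniformly in $\mu\notin\{0,\mu_*\}$,*
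$$\mathcal M(\mu)\sim\frac{|\mu|\,We^{\Psi_0}}{\sqrt{2|\mu'|}}\;e^{(\mu H-\Phi)/\epsilon}.\tag{28}$$
*For $\mu=\mu_*+\theta\sqrt\epsilon$, locally uniformly in $\theta\in\mathbb R$,*
$$\mathcal M(\mu)\sim\frac{\mu_*A_*}{4\sqrt{2\pi}\,\epsilon^{1/4}}\;e^{(\mu H_*-\Phi(H_*))/\epsilon}\;e^{\theta^2/\mu_*}\int_{\mathbb R}e^{\theta m^2-\frac\beta2m^4}dm.\tag{29}$$

At fixed $\epsilon$ the moments are continuous as $w\downarrow0$. Since $w(\epsilon)$ is arbitrary, it is enough to treat $w>0$. The proof occupies the rest of this section.

### A. The vectors $\mathsf b$ and $\mathsf c$

We measure vectors in the norm $\|f\|_R^2=\epsilon\langle\bar f,Rf\rangle$. Extend $e^{-\kappa u}$ by $\max(1+u,0)$ to $u<0$ and use Lemma 5(a). For $\operatorname{Re}\kappa\ge\epsilon w$ this gives
$$\|f_{\kappa/\epsilon}\|_R^2\le C\Big(1+\frac{|\kappa|^2}{\operatorname{Re}\kappa}+e^s+\frac{e^s}{\operatorname{Re}\kappa+\epsilon}\Big).\tag{30}$$
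So $f_{\kappa/\epsilon}$ is holomorphic in $\operatorname{Re}\kappa>0$, and locally bounded uniformly in $\epsilon$. It can be treated as an amplitude in the saddle point method.

Stirling's formula gives
$$\alpha(\kappa/\epsilon)=\frac{\epsilon\,e^{S(\kappa)/\epsilon}}{2\pi\kappa}\Big(1+O\Big(\frac\epsilon{|\kappa|}\Big)\Big),\qquad S(\kappa)=\frac{\kappa^3}3+2\kappa-2\kappa\log\kappa+s\kappa .$$
Here $S'=\kappa^2-2\log\kappa+s$ and $S''=2(\kappa^2-1)/\kappa$.

For $s<-1$, the function $S$ has on $\mathbb R_+$ a local maximum at $\kappa_-$ and a local minimum at $\kappa_+$. For $s\ge-1$ it is increasing. For $\kappa\ge1$ and $k>0$,
$$\partial_k\operatorname{Re}S(\kappa+ik)=-2\kappa k+2\arctan(k/\kappa)\le-2\kappa(k-\arctan k)<0.\tag{31}$$
At a saddle point $S=2\kappa-\frac23\kappa^3$. Hence on all three branches
$$\mu H-\Phi=2\mu\log|\mu|-2\mu+S(\kappa_1)+S(\kappa_2)-\Psi-\mu s.\tag{32}$$

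Let $z_1$ be the first point of $w+\frac12+\mathbb N$ above $1/\epsilon$. Moving the contour in (12) to $\operatorname{Re}z=z_1$ gives
$$\mathsf b=\sum_{z\in w+\mathbb N,\ z<z_1}\alpha(z)f_z+\frac i2\int_{\mathbb R}\tanh(\pi k)\,\alpha(z_1+ik)f_{z_1+ik}\,dk.\tag{33}$$
For $\mathsf c$ we use the line $\operatorname{Re}\kappa=\kappa_+$ if $s<-1$, and $\operatorname{Re}\kappa=1$ otherwise.

**A global bound.** Let $\Sigma(s)=S(\kappa_-)+S(\kappa_+)$ for $s\le-1$, and $\Sigma(s)=2S(1)$ for $s\ge-1$. Its derivative is $\kappa_-+\kappa_+$ and $2$ respectively, so $\Sigma$ is $C^1$ and concave (Appendix A). Taking norms term by term and using (30) and (31), we obtain
$$\|\mathsf b\|_R\,\|\mathsf c\|_R\le\epsilon^{-C}e^{C|s|}e^{\Sigma(s)/\epsilon},\qquad s\in\mathbb R .$$

Fix a large $s_0$. Let $\Psi^\sharp$ equal $\Psi$ on $[-s_0,s_0]$, and continue it by its tangent lines. By (24) and the concavity of $\log\Xi$,
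$$\Xi\le Ce^{C|s|-\Psi^\sharp/\epsilon},\qquad |D|\le\epsilon^{-C}e^{C|s|+E(s)/\epsilon},\qquad E=\Sigma-\Psi^\sharp.\tag{34}$$
The function $E$ is concave, and $E''\le-N'<0$ on $[-s_0,s_0]$. On $[-s_0,-1]$, its derivative is the value of $\mu$ on branch III.

**Separated saddle points.** Locally uniformly in $s<-1$, Laplace's method gives
$$\mathsf b=\frac{\sqrt\epsilon\,e^{S(\kappa_-)/\epsilon}}{\kappa_-\sqrt{2\pi|S''(\kappa_-)|}}\big(f_{\kappa_-/\epsilon}+o(1)\big),\qquad 2\pi\mathsf c=\frac{\sqrt\epsilon\,e^{S(\kappa_+)/\epsilon}}{\kappa_+\sqrt{2\pi S''(\kappa_+)}}\big(f_{\kappa_+/\epsilon}+o(1)\big).\tag{35}$$
The first formula comes from the sum in (33). The integral there is exponentially smaller.

### B. Branches I and III

For $\mu<0$, insert (24) in the first equality of (16). By (34) the integral localizes at the point where $N(s)=|\mu|$. Laplace's method and Stirling's formula give (28) with $W=1$.

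For $\mu>0$ and $n=\mu/\epsilon$, Stirling's formula and (13) give
$$\mathcal M(\mu)\sim\frac{2\pi\mu}\epsilon\,e^{(2\mu\log\mu-2\mu)/\epsilon}\;t^{-n}M(n),\qquad t^{-n}M(n)=\int e^{-\mu s/\epsilon}D\,ds.\tag{36}$$
If $\mu>\mu_*$, the bound (34) localizes the integral at the point $s<-1$ where $E'(s)=\mu$. Near that point, (24), (25) and (35) give
$$D\sim\frac{\sqrt{\pi\epsilon}}{4\pi^2}\,We^{\Psi_0}e^{E/\epsilon}.$$
Since $E''=\mu'$, Laplace's method and (32) give (28).

### C. Branch II

For $0<\mu<\mu_*$ the integral in (36) has large cancellations. We use (14) instead, with $n_1=\mu_*/\epsilon+O(1)$. Let $I(s)$ denote the sum in (14). Its terms are positive and increase with $s$.

Put $E_2=2S(\kappa_-)-\Psi$. Locally uniformly in $s<-1$, the left side of (14) is asymptotic to
$$\frac{\sqrt{\pi\epsilon}}{2\pi}\,We^{\Psi_0}e^{E_2/\epsilon},\tag{37}$$
with $W$ taken on branch II.

By Proposition 4 and (34),
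$$\|e^{-n_1s}\rho\|_{L^2}\le\epsilon^{-C}e^{(E(-1)+\mu_*)/\epsilon}.$$
On the other hand, $E_2'$ is the value of $\mu$ on branch II, which is less than $\mu_*$. So $E_2(s)-\mu_*s>E(-1)+\mu_*$ for $s<-1$.

It follows that, on a compact subset of $s<-1$, the remainder $\rho$ is negligible compared with (37) outside a set of exponentially small measure. Now $I$ is increasing, and (37) varies by a factor $1+o(1)$ over distances $o(\epsilon)$. Therefore $I(s)$ is asymptotic to (37), locally uniformly.

We now extract a single moment. Fix $s<-1$, with its value $\mu$ on branch II. Place the mass $M(n)e^{ny}/I(s)$ at the point $x=(\epsilon n-\mu)/\sqrt\epsilon$, for each $n$ in the sum. This probability measure has Laplace transform
$$e^{-\theta\mu/\sqrt\epsilon}\,I(s+\theta\sqrt\epsilon)/I(s)\to e^{\mu'\theta^2/2},$$
so it converges to a centred Gaussian law of variance $\mu'$.

The function $\log\mathbb Ee^{nH(t)}$ is convex in real $n$. Hence $\partial_x^2\log M\ge-C$ for bounded $x$. Lemma 10 then gives
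$$M(n)e^{ny}\sim I(s)\sqrt{\frac{\epsilon}{2\pi\mu'}}\qquad\text{at }n=\mu/\epsilon .$$
With the first relation in (36), this is (28). The argument also applies along convergent sequences of $s$, which gives local uniformity.

### D. The critical window

Put $\sigma=s+1$. Near $\kappa=1$,
$$S'(\kappa)=\sigma+2(\kappa-1)^2-\tfrac23(\kappa-1)^3+\dots$$
So $\kappa_\pm=1\pm\sqrt{-\sigma/2}-\sigma/12+\dots$. The mean value $\bar S=\frac12(S(\kappa_-)+S(\kappa_+))$ is analytic at $\sigma=0$, and
$$2\bar S=2S(1)-\frac{\sigma^2}{12}+O(\sigma^3),\qquad 2\bar S-\Psi=E(-1)+\mu_*\sigma-\frac\beta2\sigma^2+O(\sigma^3).\tag{38}$$
In particular $2\bar S\le\Sigma$ for small $\sigma$.

By (34), the region $|\sigma|>\sqrt\epsilon\log(1/\epsilon)$ is negligible in (36). We work in the remaining region.

In (33), the terms with $\epsilon z<\frac12$ are exponentially negligible. Replace the rest of the sum by an integral, and $\tanh(\pi k)$ by the sign of $k$. The first error is bounded by the total variation of the summand, and the second is controlled by (31). Together they are $O(\epsilon\exp(\max_{[0,1]}S/\epsilon))$. The resulting contour follows the real axis and then splits into two vertical halves, each with weight $\frac12$. This is the contour of the Airy function $\operatorname{Bi}$. The contour of $\mathsf c$ is that of $\operatorname{Ai}$.

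By (31), only a neighbourhood of $\kappa=1$ contributes. There we use the method of Chester, Friedman and Ursell [19]. An analytic change of variable gives
$$S=\bar S+\frac{\nu^3}3-\tau\nu,\qquad \tau=-2^{-1/3}\sigma+O(\sigma^2),\qquad \kappa=1+2^{-1/3}\nu+O(|\nu|^2+|\sigma|).$$
With $X=\tau\epsilon^{-2/3}$, the leading terms are
$$\mathsf b\approx\frac12\Big(\frac\epsilon2\Big)^{1/3}e^{\bar S/\epsilon}\operatorname{Bi}(X)\,f_{1/\epsilon},\qquad \mathsf c\approx\frac1{2\pi}\Big(\frac\epsilon2\Big)^{1/3}e^{\bar S/\epsilon}\operatorname{Ai}(X)\,f_{1/\epsilon}.$$
The errors of this step are $o(1)$ relative to the envelopes $(1+|X|)^{-1/4}\exp(\pm\frac23\max(X,0)^{3/2})$ of the two Airy functions. Using (24) and (25), we obtain uniformly in the region
$$D=\frac{\sqrt{\pi\epsilon}\,A_*}{4\pi\epsilon}\Big(\frac\epsilon2\Big)^{2/3}\Big[e^{(2\bar S-\Psi)/\epsilon}\operatorname{Ai}(X)\operatorname{Bi}(X)+o\big((1+|X|)^{-1/2}e^{E/\epsilon}\big)\Big].\tag{39}$$

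Set $\sigma=\sqrt\epsilon\,r$ in (36). After normalization, the integrand is dominated by $C|r|^{-1/2}e^{-cr^2}$. There are two cases.

- For $r<0$, we have $\operatorname{Ai}(X)\operatorname{Bi}(X)\sim1/(2\pi\sqrt X)$.
- For $r>0$, the product equals $(\cos(\frac43|X|^{3/2})+o(1))/(2\pi\sqrt{|X|})$. Its phase is of order $\epsilon^{-1/4}r^{3/2}$, so this part vanishes in the limit by the Riemann-Lebesgue lemma.

With $r=-m^2$ and (38), we find
$$\int e^{-\mu s/\epsilon}D\,ds\sim\frac{\sqrt{\pi\epsilon}\,A_*\,\epsilon^{1/4}}{4\pi^2\sqrt8}\;e^{(E(-1)+\mu)/\epsilon}\int_{\mathbb R}e^{\theta m^2-\frac\beta2m^4}dm.\tag{40}$$
Expanding $2\mu\log\mu-2\mu$ to second order at $\mu_*$ gives (29). This proves Proposition 7. ∎

## V. Height distribution $P(H,t)$

Real moments usually describe a law only on the scale of its fluctuations. Here Gaussian convexity upgrades that description to a pointwise one.

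*Proof of Theorems 1 and 2.* Take $\mu\ne0$ and let $H$ be the corresponding height, with $H=H_*$ if $\mu=\mu_*$. Bias the probability by $e^{\mu H(t)/\epsilon}$, and consider $\tilde H=(H(t)-H)/\sqrt\epsilon$.

Proposition 7 at $\mu+\theta\sqrt\epsilon$ gives the limit of the Laplace transform of $\tilde H$. So $\tilde H$ converges in law to a continuous positive density $\varpi$.

- If $\mu\ne\mu_*$, the limit is centred Gaussian with variance $dH/d\mu=(2\mu'-\mu)/(\mu\mu')$.
- If $\mu=\mu_*$, the limit is $m^2$ plus an independent centred Gaussian of variance $2/\mu_*$. Here $m$ has density proportional to $e^{-\beta m^4/2}$.

Let $\mathcal T(h)$ be $\mathbb P(H(t)>h)$ if $\mu>0$, and $\mathbb P(H(t)\le h)$ if $\mu<0$. With $h=H+\sqrt\epsilon\,x$, define
$$e^{g_\epsilon(x)}=\frac{|\mu|}{\sqrt\epsilon}\;\frac{e^{\mu h/\epsilon}\,\mathcal T(h)}{\mathcal M(\mu)} .$$
This is exactly the biased density of $\tilde H-\sqrt\epsilon\,\mathbf e/\mu$, where $\mathbf e$ is an independent standard exponential variable. Hence $e^{g_\epsilon}dx\to\varpi\,dx$ weakly.

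By Lemma 9, $\mathbb P(H(t)\le h)=\mathcal N(g(h))$, where $\mathcal N$ is the standard Gaussian distribution function and $g$ is concave. If $\mu<0$, it follows that $g_\epsilon$ is concave.

Suppose $\mu>0$, so that $H>0$. The weak convergence implies $\mathcal T(h)\ge e^{-C/\epsilon}$ for bounded $x$, so $g(h)\le C/\sqrt\epsilon$. Also $g(H/2)\ge0$ for small $\epsilon$. By concavity, $0\le g'(h)\le C/\sqrt\epsilon$. The function $\log(1-\mathcal N)$ is decreasing and has second derivative at least $-1$. Thus, in the sense of distributions,
$$(\log\mathcal T)''\ge-g'^2\ge-C/\epsilon .$$
This means that $g_\epsilon+Cx^2$ is convex on bounded intervals.

In both cases Lemma 10 gives $g_\epsilon\to\log\varpi$ and $g_\epsilon'=O(1)$, locally uniformly. The second statement reads $P(h,t)=|\mu|\epsilon^{-1}\mathcal T(h)(1+O(\sqrt\epsilon))$. Together they give
$$P(h,t)\sim\epsilon^{-1/2}\,\mathcal M(\mu)\,e^{-\mu h/\epsilon}\,\varpi(x).$$
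Inserting (28) at $x=0$ gives (8), and inserting (29) gives (10). The argument applies along convergent sequences of $\mu\notin\{0,\mu_*\}$ with limit in that set, which gives the uniformity in Theorem 1. ∎

*Remark.* Two formal limits check the constants. As $H\to0$ from either side, (8) tends to the Gaussian density of variance $2\sqrt{t/\pi}$, which is the Edwards-Wilkinson value. As $\mu\to\infty$, the prefactor in (28) tends to $2$, one unit for each side from which the polymers can start.

## VI. The order parameter

*Proof of Theorem 3.* We add the drift $\eta x$ to the initial condition and continue to $\eta=i\gamma$, with $|\gamma|\le C\epsilon^{-1/4}$. The determinant is still that of a self-adjoint operator, so the preceding analysis applies with the changes listed below. As before, it is enough to treat $0<w\le\epsilon$.

**Continuation in the drift.** Let $\psi$ and $\psi'$ have at most exponential growth. For real $\eta$, the Cameron-Martin formula gives
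$$\mathbb E_\eta\psi(H(t))=\lim_{j\to\infty}\mathbb E[\psi(H(t))\,\mathcal W_j],\qquad \mathcal W_j=e^{\eta(B(j\epsilon)-B(-j\epsilon))-\eta^2j\epsilon}.$$
Let $H^j$ be the height obtained by restricting $Z(\cdot,0)$ to $[-j\epsilon,j\epsilon]$. By (3), $\|e^{H(t)}-e^{H^j}\|_{L^p}\le C_pe^{-j^2/8}$.

For complex $\eta$, the sequence $\mathcal W_j$ is a martingale. So the $j$-th increment of $\mathbb E[\psi(H(t))\mathcal W_j]$ is at most
$$C|\eta|\sqrt\epsilon\,e^{|\eta|^2\epsilon(j+1)}\min\big(\|\psi(H(t))\|_{L^2},\ \|\psi(H(t))-\psi(H^j)\|_{L^2}\big),\tag{41}$$
where only the first norm is used for $j=0$. By Lemma 9 these increments are summable. Hence $\mathbb E_\eta\psi(H(t))$ is entire in $\eta$, and $|\mathbb E_\eta e^{nH(t)}|\le C(1+|n|)$ on vertical lines.

Formula (11) and the first equality in (16) therefore continue to $\eta=i\gamma$. For an integer $n$, uniqueness of the continuation gives
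$$\frac{\mathbb E_{i\gamma}\,e^{nH(t)}}{\mathbb E\,e^{nH(t)}}=\int e^{i\gamma\Delta}\,d\mathbb P_n.\tag{42}$$

**The exact formula.** Shift $z\to z\pm\eta$ in $A_{\pm\eta}$. Up to a conjugation of the kernel and a shift of the height by $t\eta^2$, the drift replaces $\Theta(z)$ by $\Theta(z)e^{\pm it\gamma z^2}$ in the two factors of (11). The shift of the height is $O(\epsilon^{3/2})$, and does not affect the moments considered.

The two new operators $\mathsf A_\pm$ are unitary and adjoint to each other. The proof of (13) thus applies with $G=\mathsf A_+e^{y+v}\mathsf A_-$, and gives
$$D=\Xi\,\big(\langle\mathsf b_-,R\mathsf c_+\rangle+\langle\mathsf c_-,R\mathsf b_+\rangle\big).\tag{43}$$
Here $\mathsf b_\pm$ and $\mathsf c_\pm$ are defined by (12) with the extra factor $e^{\pm i\gamma\kappa^2}$, where $\kappa=\epsilon z$.

**Proposition 6 is unchanged.** Lemma 5 holds with $\mathcal G(u,u')$ multiplied by $e^{\epsilon^2\gamma^2+i\epsilon\gamma(u-u')}$. This factor tends to $1$, which gives (25).

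Since $V$ is real, the term linear in $\gamma$ does not contribute to $\mathcal E(V)$. The additional errors in $\mathcal E(V)$ and $\operatorname{res}(V)$ are $O(\epsilon^2\gamma^2\lambda)$. They add $O(\sqrt\epsilon\,\lambda)$ to (26), which integrates to $o(1)$.

For the matching at $\lambda=\epsilon^{3/4}$, apply (41) to the function $\psi$ of (27). For $j\le\log(1/\epsilon)$ use the first norm, which is $O(1)$. For larger $j$ use the second, which is $O(\epsilon^{-1/4}e^{-j^2/8})$ by Lemma 9. The total is $O(\epsilon^{1/4}\log(1/\epsilon))$, so (24) still holds.

**Saddle points.** On a vertical contour, the extra factor has modulus at most $e^{2|\gamma|\operatorname{Re}\kappa\,|\operatorname{Im}\kappa|}$. Since $\gamma=O(\epsilon^{-1/4})$, this growth is absorbed by (31), and (34) still holds.

For (b), keep $\gamma$ fixed. The extra factors are then ordinary amplitudes in (35), and they multiply $D$ by $\cos(\gamma(\kappa_+^2-\kappa_-^2))+o(1)$. So (42) converges to this cosine, which proves (b).

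For (a), let $\gamma=\hat\gamma\epsilon^{-1/4}$. In Section IV D, the part $|\nu|>\epsilon^{1/5}$ of the steepest descent contours is negligible. On the rest,
$$e^{\pm i\gamma\kappa^2}=e^{\pm i\gamma}\,e^{\pm i2^{2/3}\gamma\nu}(1+o(1)).$$
The constant phases cancel in (43). The linear terms shift the Airy argument by $\mp ia$, where $a=2^{2/3}\gamma\epsilon^{1/3}$. Thus in (39) the product $\operatorname{Ai}(X)\operatorname{Bi}(X)$ becomes
$$\operatorname{Re}\big[\operatorname{Ai}(X+ia)\operatorname{Bi}(X-ia)\big].$$
The error term and the dominating function gain at most a factor $e^{C\sqrt{|r|}}$.

For $r>0$, the new product has the same rapidly oscillating leading term as before. For $r=-m^2$, it equals $(\cos(2a\sqrt X)+o(1))/(2\pi\sqrt X)$, and $2a\sqrt X\to2\sqrt2\,\hat\gamma|m|$. So the integrand in (40) is multiplied by $\cos(2\sqrt2\,\hat\gamma m)$. By (42) and Lévy's continuity theorem, this proves (a). ∎

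## VII. Conclusions

For the stationary KPZ equation we have obtained the short time density of the height, with its prefactor, at every fixed $H\neq0$. The transition has mean field critical behaviour, and all its constants are explicit.

Three questions are not treated here. The first is the case of a fixed positive scaled drift $w\sqrt t$, also considered in [10]. The second is the form of the higher corrections. The third is the law of the order parameter when one conditions on the height instead of biasing by $e^{nH(t)}$. Formula (10) suggests that, for $H=H_*+t^{1/4}x$, this law is given by its integrand.

## Appendix A: Properties of the three branches

Let $a(k)=e^{s-k^2}/k^2$. Then $N'=\int\frac{dk}{2\pi}\frac a{1+a}>0$, and integration by parts in $k$ gives
$$N-2N'=\frac1\pi\int_{\mathbb R}\frac{k^2a}{1+a}\,dk>0 .$$
We also use
$$\frac{d\kappa_\pm}{ds}=\frac{\kappa_\pm}{2(1-\kappa_\pm^2)},\qquad \frac{dH}{ds}=\frac{2\mu'-\mu}\mu .$$
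Differentiating (5) with these relations gives $d\Phi=\mu\,dH$.

*Branch I.* Both $\mu=-N$ and $H$ decrease with $s$. They start from $0$ by (23). They tend to $-\infty$, because $N$ grows as $s^{3/2}$.

*Branch II.* Here
$$2\mu'-\mu=\frac{2\kappa_-^3}{1-\kappa_-^2}+N-2N'>0 .$$
So $\mu e^{-s/2}$ increases, and by (23) it starts from $1$. Hence $\mu$ increases from $0$ to $\mu_*$, and $H$ increases from $0$ to $H_*$.

*Branch III.* The logarithmic mean of $\kappa_-^2$ and $\kappa_+^2$ equals $1$. It exceeds their geometric mean, so $\kappa_-\kappa_+<1$. Therefore
$$\frac d{ds}(\kappa_-+\kappa_+)=\frac{(\kappa_-+\kappa_+)(\kappa_-\kappa_+-1)}{2(1-\kappa_-^2)(\kappa_+^2-1)}<0 .$$
As $s$ decreases from $-1$, the values $\mu$ and $H$ increase from $\mu_*$ and $H_*$ to infinity.

*Near the transition.* On branch II, put $\nu=1-\kappa_-$. Then
$$W\sim\frac{q(1)^2}{8\nu},\qquad 2\mu'\sim\frac1\nu,\qquad H_*-H\sim\frac{4\nu}{\mu_*}.$$
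On branch III, with $\sigma=s+1$,
$$W\sim\frac{q(1)^2}{\sqrt{8|\sigma|}},\qquad \mu'\to-\beta,\qquad H-H_*\sim\frac{\mu_*+2\beta}{\mu_*}\,|\sigma| .$$
So $e^{\Phi_0}\sim\mu_*A_*/(8\sqrt{\pi|H-H_*|})$ below $H_*$, and $e^{\Phi_0}$ is asymptotic to $\sqrt2$ times this expression above $H_*$. This proves (9).

## Appendix B: Gaussian convexity and a local limit lemma

Ehrhard's inequality [20] implies the following. If $f$ is a convex function of a finite Gaussian vector, then $h\mapsto\mathcal N^{-1}(\mathbb P(f\le h))$ is concave. We take its use for lower tail bounds from Paouris and Valettas [21].

**Lemma 9.** *For $t>0$ and $w\ge0$, the function $g(h)=\mathcal N^{-1}(\mathbb P(H(t)\le h))$ is finite and concave. In particular, $H(t)$ has a density and a Gaussian bound on its lower tail. The same holds for $H^j$, $j\ge1$.*

*For $w\le\epsilon$ and small $\epsilon$, one has $\|H(t)\|_{L^2}\le C\sqrt\epsilon$ and*
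$$\mathbb P(H(t)\le-r\sqrt\epsilon)\le Ce^{-cr^2},\qquad r\ge0 .$$
*This tail bound also holds for $H^j$ with $j\ge\log(1/\epsilon)$.*

*Proof.* Expand $\xi$ and $B'$ in orthonormal bases of bounded, compactly supported functions. Condition $e^{H(t)}$ on finitely many coordinates. By the Feynman-Kac formula, the result is a positive mixture of exponentials of affine functions of these coordinates. Its logarithm is therefore convex. These conditional expectations converge to $e^{H(t)}$, and the concavity given by Ehrhard's inequality passes to the limit.

Shift $\xi$ by a large positive or negative constant on a large box. This preserves null sets and makes $\mathbb Ee^{H(t)}$ arbitrarily large or small. So $g$ is finite.

By (3), $\|e^{H(t)}-1\|_{L^2}\le C\sqrt\epsilon$ for $w\le\epsilon$. Hence $g(-C\sqrt\epsilon)\le-1$ and $g(C\sqrt\epsilon)\ge1$ for a large constant $C$. Concavity gives $g(-r\sqrt\epsilon)\le-r/C$ for $r\ge C$, which is the tail bound. The $L^2$ bound follows from it and from $H(t)\le e^{H(t)}-1$. The proof for $H^j$ is the same. ∎

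**Lemma 10.** *Let $\lambda_\epsilon$ be Lebesgue measure, or $\sqrt\epsilon$ times the counting measure of a grid of mesh $\sqrt\epsilon$. Suppose that $e^{g_\epsilon}d\lambda_\epsilon\to\varpi\,dx$ vaguely, with $\varpi$ continuous and positive. Suppose also that, on each bounded interval, either $g_\epsilon$ is concave or $g_\epsilon+Cx^2$ is convex, with $C$ independent of $\epsilon$. Then $g_\epsilon\to\log\varpi$ locally uniformly, and the one-sided derivatives of $g_\epsilon$ are locally bounded.*

*Proof.* The mass of any fixed interval stays bounded above and below. So for small $\epsilon$ each interval contains a point where $|g_\epsilon|$ is bounded. A convex or concave function that is bounded at two separated points on each side of a compact interval is bounded and Lipschitz on that interval. The Arzelà-Ascoli theorem gives subsequential limits, and the vague convergence identifies them as $\log\varpi$. ∎
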